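# A Capacity Theorem for Mixed Markov Fields

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many hidden templates a Mixed Markov Field needs in order to reproduce every distribution of images with $m$ pixels of $b$ bits each, $b$ fixed. Templates are distinguishable and potentials are unrestricted. On a $d$-dimensional lattice with neighborhoods of fixed range, the answer is $bm-\Theta\big((m\log^2m)^{d/(d+2)}\big)$ for every total variation error between $1/m$ and $1-1/m$. For exact representation it is $(1+o(1))bm$. Thus a template is worth one bit, which is less than a count of parameters suggests. For graphs with bounded clique size and degree $(\log m)^c$, we determine the largest asymptotic number of bits per template. It exceeds one for every $c>0$. If static cliques of any size are allowed, the answer for exact representation on graphs of bounded degree is the domination number, up to an additive constant.

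## 1 Introduction

The Mixed Markov Fields of FRIDMAN (1999), which follow a proposal of MUMFORD (1996), add to the pixel process a collection of templates. Each template has an address in the image plane and interacts with whatever it finds near that address. Fridman characterized the joint law of intensities and addresses by a Markov property; see also FRIDMAN (2003). In applications, however, only the intensities are observed. Summing out the addresses creates long-range dependence, since a template that is in one place cannot be in another. How many templates does it take before *every* law of images arises in this way?

Consider a binary image, and give each pixel a template of its own. Let the template stay at its pixel if that pixel is black, and go to a fixed pixel, the *hub*, if it is white. The hub now sees the whole image, and its potential can give that image any weight. So one template per bit is enough.

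This looks wasteful. An address can hold $\log m$ bits, and a clique of $\omega$ pixels has a potential with $(\omega+1)^n$ entries for $n$ templates. We show that on a lattice the construction is nevertheless optimal to first order, and we find the order of the second term for approximate representation. We then show that it can first be beaten by a constant factor when the degree is a power of $\log m$, and we compute the best factor.

The corresponding question for ordinary hidden variables has a long history. KÜNSCH, GEMAN and KEHAGIAS (1995) proved that hidden nearest-neighbor fields are dense among stationary finite-state fields. The number of hidden units needed by a Boltzmann machine was studied by YOUNES (1996), LE ROUX and BENGIO (2008), MONTÚFAR and AY (2011), and MONTÚFAR and RAUH (2017). The benchmark lower bound in that literature is the count of parameters. We know of no earlier treatment of address variables, and on lattices the count of parameters turns out to give the wrong constant.

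Several of our tools are borrowed. The lower bound adds costs over disjoint layers, like the resistance bound of NASH-WILLIAMS (1959), and uses the theorem of WARREN (1968) on sign patterns. The upper bounds combine coding for memories with defects (KUZNETSOV and TSYBAKOV 1974) with random isolating families of the kind used by KOMLÓS and GREENBERG (1985).

## 2 The Definition of the Template Number

The model has the following components:

- a graph $G=(I,E)$ with $m$ pixels, whose set of nonempty cliques is $\mathfrak C$;
- an image $x=(x_j)_{j\in I}$ with $x_j\in\{0,1\}^b$. We keep $b$ fixed, put $M=bm$, and write $\mathcal X$ for the set of all $2^M$ images;
- a set $A$ of $n$ templates, and a *placement* $i_A\in(I\cup\{\mathrm{nil}\})^A$. We write $S_j=\{a:i_a=j\}$;
- for each clique $C$, a strictly positive potential $V_C$. It is an arbitrary function of the *state* of $C$, which consists of $x_C$ and $(S_j)_{j\in C}$.

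This is Fridman's definition, with quantized intensities. The *image law* of the field is

$$P(x)=\frac{F(x)}{Z},\qquad F(x)=\sum_{i_A}\ \prod_{C\in\mathfrak C}V_C\big(x_C;(S_j)_{j\in C}\big).\tag{1}$$

The *template number* $\tau_\varepsilon(G)$ is the least $n$ such that every strictly positive law on $\mathcal X$ is within total variation distance $\varepsilon$ of an image law with $n$ templates. Thus $\tau_0$ asks for exact representation, while $\tau_{1-1/m}$ asks only for an overlap of $1/m$ with the target. Clearly $\tau_\varepsilon$ is nonincreasing in $\varepsilon$. The construction of Section 1 gives

$$\tau_0(G)\le b(m-1)\tag{2}$$

for every graph (see the Appendix).

Logarithms are to base 2 unless written $\ln$, and $h$ is the binary entropy function. For an integer $\omega\ge2$ put

$$f(y)=h(y)+(1-y)\log\omega,\qquad 0\le y\le1.$$

This function is strictly concave, with maximum $\log(\omega+1)$ at $y=1/(\omega+1)$. For $1<R\le\log(\omega+1)$, let $y_\omega(R)$ be the largest $y$ with $f(y)\ge R$, and set

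$$\Lambda_\omega(R)=\int_0^{y_\omega(R)}\frac{dy}{R-h(y)}.$$

For larger $R$ set $\Lambda_\omega(R)=0$. The function $\Lambda_\omega$ is strictly decreasing where it is positive, and tends to infinity as $R\downarrow1$. For $c>0$ define the *capacity*

$$R_\omega(c)=\sup\Big\{R>1:\ \Lambda_\omega(R)\ge\frac{\ln2}{c}\Big\}.$$

Then $1<R_\omega(c)\le\log(\omega+1)$. Since $\Lambda_\omega(R)\le1/(R-1)$, we have $R_\omega(c)\to1$ as $c\to0$.

## 3 A Capacity Theorem

By a *lattice* we mean a graph on $\{1,\dots,\ell\}^d$ which contains all nearest-neighbor edges, and whose edges have length at most a fixed range.

**Theorem 3.1** *Fix $b$, $d$ and the range, and put $s=(m\log^2m)^{d/(d+2)}$. There are constants $c_1,c_2>0$ such that every sufficiently large lattice satisfies*

$$bm-c_2s\ \le\ \tau_\varepsilon(G)\ \le\ bm-c_1s\qquad\text{for all }\ \tfrac1m\le\varepsilon\le1-\tfrac1m.$$

*In particular, $bm-c_2s\le\tau_0(G)\le b(m-1)$.*

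Let $T_\omega(\Delta,D)$ be the complete $\Delta$-ary tree of depth $D$, with its root replaced by $\omega-1$ mutually adjacent pixels, each adjacent to all pixels of the first level. Its largest cliques have $\omega$ pixels. For $\omega=2$ it is the tree itself.

**Theorem 3.2** *Fix $b$, $\omega\ge2$ and $0<c<\infty$, and let $m\to\infty$.*

- *If $G$ has cliques of at most $\omega$ pixels and maximum degree at most $(\log m)^{c+o(1)}$, then*
$$\tau_{1-1/m}(G)\ge(1-o(1))\,\frac{bm}{R_\omega(c)}.$$
- *The graphs $G=T_\omega(\lceil D^c\rceil,D)$ satisfy these hypotheses, and for them*
$$\tau_0(G)\le(1+o(1))\,\frac{bm}{R_\omega(c)}.$$

Letting $c\to0$ and using (2), we obtain:

**Corollary 3.3** *If the clique size is bounded and the maximum degree is $(\log m)^{o(1)}$, then $\tau_\varepsilon(G)=(1+o(1))bm$, uniformly in $0\le\varepsilon\le1-1/m$.*

Both lower bounds come from the following result, which says that most entries of the potentials are redundant.

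**Theorem 3.4** *Let $G$ have cliques of at most $\omega$ pixels. Suppose that, for every clique $C$, at most $\beta$ pixels lie within distance $D$ of $C$, and at most $2^{\lambda_r}$ lie at distance exactly $r$, where $\lambda_r\ge0$ and $1\le r\le D$. Let $R>1$ and $\eta=\min(R-1,1)$. If*

$$\Lambda_\omega(R)<\sum_{r=1}^D\frac1{\lambda_r+4\log\big((\lambda_r+4)/\eta\big)+3},\tag{3}$$

*then every image law with $n$ templates can be written in the form (1) with nonnegative potentials, each having at most $(D+1)(n+1)^2\,2^{b\beta+Rn}$ nonzero entries.*

The integral has a simple meaning. Surround a clique by layers, and let $y$ be the fraction of templates beyond a given layer. The identity of these templates carries $nh(y)$ bits across the layer. To carry $nR$ bits, the remaining $n(R-h(y))$ must be written in the positions of templates standing on the layer, and those templates are not available farther out. Condition (3) says that the supply runs out.

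The proofs are given in the Appendix.

## 4 Examples

### 4.1 The Square Lattice

With four neighbors per pixel, a count of parameters gives the lower bound of about $bm/\log3\approx0.63\,bm$ templates. With eight neighbors it gives about $bm/\log5\approx0.43\,bm$. By Theorem 3.1, the true number in both cases is

$$bm-\Theta(\sqrt m\,\log m)$$

for any fixed error $0<\varepsilon<1$. Enlarging the neighborhoods by a fixed amount does not change this formula. Nor does relaxing the error from one percent to ninety-nine percent.

### 4.2 Trees

On a complete tree of degree $(\log m)^c$, a template is worth $R_2(c)$ bits. As $c$ grows, this increases from $1$ to the value $\log3$ allowed by the count of parameters. It reaches that value at

$$c=\ln2\Big/\int_0^{1/3}\frac{dy}{\log3-h(y)}\approx1.94$$

and is constant afterwards.

### 4.3 Templates Joined by Springs

To accommodate deformable face models, Fridman also allows *static* cliques $A'\subseteq A$. Each contributes a further positive factor $G_{A'}(i_{A'})$ to the product in (1). Let $\tau^{\rm st}(G)$ be the least $n$ for which every positive law is exactly the image law of such a field, with static cliques of any size allowed. Let $\operatorname{dom}(G)$ be the least size of a set of pixels that meets every closed neighborhood.

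**Theorem 4.1** *If $G$ has maximum degree at most $\Delta$, then*

$$\operatorname{dom}(G)-1\le\tau^{\rm st}(G)\le\operatorname{dom}(G)+C(b,\Delta),$$

*where $C(b,\Delta)$ depends only on $b$ and $\Delta$.*

On the four-neighbor square lattice this is $m/5+O(\sqrt m)$, whatever the fixed bit depth. Static cliques therefore reduce the number of templates by the factor $5b$.

## 5 Conclusion

Without static cliques, a template on a lattice is worth one bit. On graphs with bounded cliques, a larger value first becomes possible at polylogarithmic degree, where the best value is $R_\omega(c)$. These results count templates, and the potentials in the constructions are exponentially large tables. We have not determined the second-order term of $\tau_0$ on lattices.

## Appendix

Throughout, $m$ is sufficiently large whenever an asymptotic statement is being proved.

### Lower bounds

**Proof of Theorem 3.4:** Fix a clique $C$. Let $B_r$ be the set of pixels within distance $r$ of $C$, with $B_{-1}=\emptyset$, and let $\partial_r=B_r\setminus B_{r-1}$. Given a placement, let $u_r=ny_r$ be the number of templates not in $B_r$, including those at nil. Thus $u_{-1}=n$. Put $k_r=u_{r-1}-u_r$ and

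$$N_r=\binom n{u_r}\binom{n-u_r}{k_r}|\partial_r|^{k_r}.$$

For given $u_{r-1}$ and $u_r$, this counts the ways to specify which templates lie in $B_{r-1}$, which lie in $\partial_r$, and the positions of the latter. Call layer $r$ *narrow* if $N_r\le2^{Rn}$.

*Every placement has a narrow layer $r\in\{0,\dots,D\}$.* Suppose not. From $N_0\le2^{nf(y_0)}$ we get $R<\log(\omega+1)$ and $y_0\le y_\omega(R)$. For $r\ge1$ put $\delta=k_r/n$. If $\delta=0$ then $N_r\le2^n$, so we must have $\delta>0$, and

$$R<h(y_r)+\delta\big(\lambda_r+\log(e/\delta)\big).$$

For $y\in[y_r,y_{r-1}]$ we have $h(y_r)-h(y)\le h(y-y_r)\le\delta\log(e/\delta)$. Hence

$$R-h(y)\le\delta\big(\lambda_r+2\log(e/\delta)\big)\qquad\text{on }[y_r,y_{r-1}].\tag{4}$$

Since $\delta\log(e/\delta)\le2\sqrt\delta$ on $(0,1]$, this gives $\eta\le\sqrt\delta\,(\lambda_r+4)$. Therefore $2\log(e/\delta)\le3+4\log((\lambda_r+4)/\eta)$. By (4), the integral of $1/(R-h)$ over $[y_r,y_{r-1}]$ is at least the $r$-th term in (3). These intervals have disjoint interiors and lie in $[0,y_\omega(R)]$, which contradicts (3).

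*A rank bound.* Fix nonnegative potentials on all cliques other than $C$. Then $F=\sum_\sigma V_C(\sigma)F_\sigma$, where $\sigma$ runs over the states of $C$ and $F_\sigma\in\mathbf R^{\mathcal X}$ does not depend on $V_C$.

Group the terms of $F_\sigma(x)$ by their first narrow layer $r$ and by the *interface* $\phi$. The interface consists of $x_{B_r}$, the set of templates in $B_{r-1}$, and the sets $S_j$ for $j\in\partial_r$. Every clique is either contained in $B_r$ or disjoint from $B_{r-1}$. Whether $r$ is the first narrow layer depends only on the placement inside $B_r$. So, for fixed $(r,\phi)$, the sum over positions inside $B_{r-1}$ separates from the sum over positions outside $B_r$ or at nil. This gives

$$F_\sigma(x)=\sum_{r,\phi}p_{r,\phi}(\sigma)\,q_{r,\phi}(x).$$

Only narrow interfaces occur, so the number of terms is at most $T=(D+1)(n+1)^22^{b\beta+Rn}$. The vectors $F_\sigma$ therefore span a space of dimension at most $T$.

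By Carathéodory's theorem for cones, $F$ is a nonnegative combination of at most $T$ of these vectors. So $V_C$ can be replaced by a potential with at most $T$ nonzero entries, without changing $F$ or the other potentials. Do this for each clique in turn. Q.E.D.

**Lemma A.1** *Let the cliques have at most $\omega$ pixels, and let $n=\tau_{1-1/m}(G)\le M$. Suppose every image law with $n$ templates can be written with at most $T\ge1$ nonzero entries in each potential. Then $\log T\ge M-O(\log m)$.*

**Proof:** We may take $T$ to be an integer. We count the sets $\{x:P(x)>t\}$, where $P$ is an image law and $t$ is real.

There are at most $m^\omega$ cliques, each with $2^{O(m)}$ states. So the supports of the potentials can be chosen in $\exp O(m^{\omega+1}T)$ ways. Given the supports, the $2^M$ expressions $F(x)-t'$ are polynomials of degree at most $m^\omega$ in $V=m^\omega T+1$ variables, one of which is $t'$. If $V>2^M$ we are done.

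Otherwise we use Warren's theorem: $N\ge V$ real polynomials of degree at most $k$ in $V$ variables take at most $(4ekN/V)^V$ sign patterns at points where none of them vanishes. Raising $t'$ slightly removes the zeros without changing the set. Hence there are at most $\exp O(m^{\omega+1}T)$ such sets.

Put $a=1/(2m)$ and $z=\lfloor a^22^M/8\rfloor$. For a set $\mathcal Z$ of $z$ images, let $U$ be the uniform law on $\mathcal Z$. Some positive law is within $a$ of $U$, so some image law $P$ is within $1-a$ of $U$. That is, $\sum_x\min(P(x),U(x))\ge a$. The set $\mathcal E=\{P>a/(2z)\}$ then satisfies

$$|\mathcal E\cap\mathcal Z|\ge az/2,\qquad|\mathcal E|\le2z/a\le a2^M/4.$$

For a fixed $\mathcal E$ of this size and a uniformly random $\mathcal Z$, the first inequality has probability at most $\exp(-a^2z/8)$, by the inequality of HOEFFDING (1963) for sampling without replacement. Every $\mathcal Z$ must be served by some $\mathcal E$. Hence $a^2z/8=O(m^{\omega+1}T)$. Q.E.D.

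The hypothesis $n\le M$ always holds, by (2). So whenever (3) holds with $D\le m$, the number $n=\tau_{1-1/m}(G)$ satisfies

$$M\le Rn+b\beta+O(\log m).\tag{5}$$

**Proof of the lower bound in Theorem 3.1:** Take $D=\lceil(m\log^2m)^{1/(d+2)}\rceil$. We may take $\beta=C_0D^d$ and $\lambda_r=\log\beta$, for a constant $C_0$. Put $R=1+\eta$, where $\eta=(C_1\log m/D)^2$ and $C_1\ge1$.

For large $m$ we have $D^{-2}\le\eta\le1$. So the right side of (3) is at least $D/(C_2\log m)$, where $C_2\ge1$ does not depend on $C_1$. On the other hand, $1-h(y)\ge(2/\ln2)(y-\frac12)^2$, which gives

$$\Lambda_\omega(R)\le\frac2{\sqrt\eta}=\frac{2D}{C_1\log m}.$$

Thus (3) holds with $C_1=3C_2$. By (5), $M-n\le\eta M+O(D^d)=O(s)$. Q.E.D.

**Proof of the lower bound in Theorem 3.2:** Let $\Delta=(\log m)^{c+o(1)}$ bound the degrees. Take

$$D=\Big\lfloor\frac{\log m}{2\log\Delta}\Big\rfloor,\qquad\lambda_r=\log\omega+r\log\Delta,\qquad\beta=2\omega\sqrt m.$$

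For fixed $R>1$, the right side of (3) is $(1+o(1))\ln D/\log\Delta$, which tends to $(\ln2)/c$. So (3) holds for every fixed $R>R_\omega(c)$, and (5) gives $n\ge(1-o(1))M/R$. Q.E.D.

### Three tools for the upper bounds

A *scheme* consists of:

- constraints, each involving the state of one clique;
- a set of *compulsory* templates;
- a distinguished clique $H$, the hub.

A configuration $(x;i_A)$ is *admissible* if it satisfies the constraints and no compulsory template is at nil. A state $\sigma$ of the hub is a *key* for $x$ if admissible configurations with hub state $\sigma$ exist, and all of them have image $x$.

**Lemma A.2** *If every image in $\mathcal X'\subseteq\mathcal X$ has a key, then every law supported on $\mathcal X'$ is a limit of image laws. If $\mathcal X'=\mathcal X$, then every positive law is an image law. When static cliques are allowed, the same holds with the placement $i_A$ in the role of the hub state.*

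**Proof:** Choose a key $\sigma(x)$ for each $x\in\mathcal X'$. These keys are distinct. For $\zeta>0$, give a configuration a factor $\zeta$ for each violated constraint and for each compulsory template at nil. The latter factor equals $\zeta\prod_j\zeta^{-\mathbf 1[a\in S_j]}$, so it is a product of one-pixel potentials. Give a further factor $t_x>0$ if the hub state is $\sigma(x)$, and $\zeta$ if it is not a chosen key.

Then $F=\Phi_\zeta t+e_\zeta$, where the matrix $\Phi_\zeta$ and the vector $e_\zeta$ are polynomial in $\zeta$, and $e_0=0$. Moreover $(\Phi_0t)(x)=\nu_xt_x$ on $\mathcal X'$, with $\nu_x\ge1$, and $\Phi_0t$ vanishes elsewhere. Letting $\zeta\to0$ proves the first claim. If $\mathcal X'=\mathcal X$ and $P>0$, then $t=\Phi_\zeta^{-1}(P-e_\zeta)$ is positive for small $\zeta$, and it gives $F=P$. Q.E.D.

A *private template* for a bit of pixel $j$ is a compulsory template which is constrained to lie at $j$ if and only if that bit is 1. Unless stated otherwise, its only other permitted location is the hub. Taking a one-pixel hub and private templates for all bits outside it proves (2).

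**Lemma A.3** *For every $Q$ there is $n_Q$ with the following property. For every $N$ there are maps $\varphi_1,\dots,\varphi_N$ from a set of $N+n_Q$ templates to $\{1,\dots,Q\}$ such that, for any values $c_1,\dots,c_N$, there are distinct templates $a_1,\dots,a_N$ with $\varphi_t(a_t)=c_t$.*

**Proof:** Put $n=N+n_Q$, and choose all values of the maps independently and uniformly. If the conclusion fails, Hall's theorem gives $j\ge1$ maps and $z=n-j+1>n_Q$ templates on which each of these maps omits a value. For large $n_Q$, a given choice of maps and templates has this property with probability at most $(Qe^{-z/Q})^j\le e^{-zj/(2Q)}$.

Assume also $n_Q\ge16Q$. If $j\ge8Q$, then $zj\ge4Qn$, and these cases contribute at most $4^ne^{-2n}$ in total. If $j<8Q$, then $z\ge n/2$, and there are at most $n^{2j}$ choices. These cases contribute at most $\sum_{j\ge1}(n^2e^{-n/(4Q)})^j$. The total is less than 1 when $n_Q$ is large. Q.E.D.

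The third tool passes messages outward from the hub while leaving a prescribed set of templates unused. Let the hub $H$ have between $2$ and $\omega$ pixels, and fix $o\in H$. A *relay* has the following components.

- Station $0$ is $H\setminus\{o\}$. Its *words* are all families of disjoint subsets of $A$ indexed by its pixels.
- Stations $1,\dots,J$ are disjoint connected sets of pixels outside $H$. Each has a parent with a smaller index, and contains a pixel adjacent to a pixel of the parent. If the parent is station $0$, that pixel is adjacent to all of $H\setminus\{o\}$.
- Each station $v\ge1$ has a set of *words*. A word places exactly $k_v$ templates on the pixels of $v$. Distinct words put different sets on *every* pixel of $v$.
- There are integers $n\ge u_0\ge\dots\ge u_J\ge0$ with $u_{v-1}=u_v+k_v$.

For $v\ge1$, suppose that every set of at most $u_{v-1}$ templates contains at most $2^{\alpha_v}$ words of $v$, where $\alpha_v\ge0$. Suppose also that every set of at most $u_v$ templates is disjoint from at least $2^{\gamma_v}$ words of $v$. The second property holds for station $0$ with $\gamma_0=(n-u_0)\log|H|$.

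**Lemma A.4** *Let $n$ be large in terms of $\omega$. Let $\ell_0=0$ and $\ell_1,\dots,\ell_J$ be nonnegative integers such that, for every $v\ge0$,*

$$\gamma_v\ge\ell_v+2\log n+\sum_{v'\text{ child of }v}(\alpha_{v'}+2\log n).\tag{6}$$

*Then one can choose constraints, and attach to each word of $v$ a payload in $\{0,1\}^{\ell_v}$, so that the following holds. For every $Y\subseteq A$ with $|Y|\le u_J$ and every list of desired payloads, there is an arrangement of templates on $H$ that has exactly one extension to stations $1,\dots,J$ satisfying the constraints. This extension has the desired payloads, and the templates outside the hub and the stations are exactly those of $Y$.*

**Proof:** *Instructions.* For $v\ge1$ put $a_v=\lceil\alpha_v+\log n+3\rceil\le\alpha_v+2\log n$. Form $2^{a_v}$ families of words, indexed by strings of length $a_v$ called *instructions*. Include each word in each family independently with probability $2^{-\alpha_v-1}$.

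Let $U$ have at most $u_{v-1}$ elements, and let $w$ be a word contained in $U$. With probability at least $2^{-\alpha_v-2}$, a given family has $w$ as its only word contained in $U$. So the probability that no family isolates $w$ in this way is at most $e^{-2n}$. A word is determined by the set it puts on one pixel, so there are at most $4^n$ pairs $(U,w)$. We can therefore fix families that isolate every such pair.

*Colors.* For $v\ge0$, color each word of $v$ independently and uniformly. A color consists of a payload and one instruction for each child. By (6), there are at most $2^{\gamma_v}/n^2\le\omega^n$ colors. For a given set of at most $u_v$ templates and a given color, the probability that no word of that color avoids the set is at most $e^{-n^2}$. Since $(2\omega)^ne^{-n^2}<1$, we can fix a coloring for which this never happens.

*Constraints.* Require that the pixels of each station $v\ge1$ display one word. Require also that this word belong to the family named by the color of the parent's word. Any pixel of such a station identifies the word, so these are constraints on cliques.

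*Encoding.* Put $U_J=Y$ and proceed through $v=J,\dots,1$. The instructions for the children of $v$ have already been chosen. Choose a word $w_v$ that avoids $U_v$, and whose color consists of the desired payload and those instructions. Let $U_{v-1}$ be the union of $U_v$ and the templates of $w_v$. Choose for $v$ an instruction that isolates $w_v$ in $U_{v-1}$.

Finally, choose a word of station $0$ that avoids $U_0$ and has the required color. Put all other templates outside $U_0$ on $o$.

*Uniqueness.* The templates outside the hub are those of $U_0$. Suppose stations $1,\dots,v-1$ display $w_1,\dots,w_{v-1}$. Then the word at $v$ is contained in $U_{v-1}$ and belongs to the chosen family, so it is $w_v$. Q.E.D.

### Upper bounds

**Proof of the upper bound in Theorem 3.1:** We use only nearest-neighbor edges. With a small constant $\theta>0$ to be chosen, put

$$L=\Big\lfloor\frac{\log m}{16(d+2)}\Big\rfloor,\qquad D=L\Big\lfloor\frac{\theta(m\log^2m)^{1/(d+2)}}L\Big\rfloor,\qquad\Gamma=b+65(d+2)+1.$$

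Translate the lattice so that it contains the cube $\Omega=\{0,\dots,D\}^d$ and the pixel $o=(-1,0,\dots,0)$. The hub is $H=\{0,o\}$. Take one private template for each bit outside $\Omega\cup H$, and permit it also to lie anywhere in $\Omega\cup H$. Then

$$n=M-b\big((D+1)^d+1\big)\le M-c_1s.$$

*Stations.* The set $\Omega\setminus\{0\}$ is partitioned into the lines

$$\{(z_1,\dots,z_{j-1},t,0,\dots,0):1\le t\le D\},\qquad1\le j\le d.$$

Cut each line into segments of $L$ pixels. These are the stations. The parent of a segment is the station containing the point just before it on its line, where $t=0$ is allowed. Any chain of descendants has at most $dD/L$ stations other than station $0$.

Let $n_v$ be the number of pixels in $v$ and its descendants. It is a multiple of $L$. Put $k_v=\Gamma n_v$. The bound on chains gives

$$\sum_{v'\text{ equal to or below }v}k_{v'}\le\Gamma n_v\frac{dD}L,\qquad\sum_{v\ge1}k_v\le K:=\Gamma(D+1)^d\frac{dD}L.\tag{7}$$

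Here $K=o(n)$ and $K^2/n=\Theta(s)$. Take $u_J=\lfloor n/2\rfloor+K$, so that $u_0\le n/2+2K$.

The payload of a station consists of its own intensities, so $\ell_v=bL$. For $v\ge1$, working upward from the leaves, define $\gamma_v$ by equality in (6), and set

$$\alpha_v=\gamma_v+3+16k_vK/n.$$

Unrolling this recursion and using (7), we get

$$2\log n\le\gamma_v\le\frac{n_v}L(bL+4\log n+3)+n_v\,\frac{16\,\Gamma dDK}{nL}.$$

The last fraction is $O(\theta^{d+2})$. Fix $\theta$ so that it is at most 1. Since $4\log n+3\le65(d+2)L$, we obtain $\gamma_v\le k_v$. At station $0$, the left side of (6) is at least $n/3$ and the right side is $O(D^d)$. So (6) holds there too.

*Words.* We must find words with these values of $\alpha_v$ and $\gamma_v$. Write $k=k_v$ and $\gamma=\gamma_v$, and put

$$p_0=(\tfrac12-3K/n)^k,\qquad p_1=(\tfrac12+2K/n)^k.$$

For large $m$ we have $p_0\ge4^{-k}$ and $\log(p_1/p_0)\le16kK/n$. Draw $N=\lceil2^{\gamma+1}/p_0\rceil$ words independently, each a uniformly random $L$-tuple of disjoint sets of size $k/L$.

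Fix a set of at most $u_0$ templates. A random word avoids it with probability at least $p_0$, and is contained in it with probability at most $p_1$. By the Chernoff bounds and $2^\gamma\ge n^2$, the following hold except with probability $2e^{-n^2/4}$:

- at least $2^\gamma$ words avoid the set;
- at most $2^{\gamma+3}p_1/p_0\le2^{\alpha_v}$ words are contained in it.

A union bound covers all such sets.

Next, $k\le m^{d/(d+2)+o(1)}$, so $\log(nL/k)\ge16L$ and $\binom n{k/L}\ge2^{16k}$. Also $\log N\le3k+2$. The probability that two words agree at some pixel is thus at most $LN^22^{-16k}=o(1)$. Suitable words therefore exist.

*Keys.* Apply Lemma A.4, and constrain the intensities of each station to equal its payload. Given $x$, let $Y$ be the set of private templates whose bits are 1. If $|Y|\le u_J$, take the hub arrangement given by the lemma, together with $x_H$. This state forces the intensities on $\Omega\cup H$. It leaves exactly the templates of $Y$ outside $\Omega\cup H$, and these must lie at their own pixels. So it is a key for $x$.

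The same construction works after exchanging the meanings of 0 and 1 at any fixed set of bits outside $\Omega\cup H$. If this set is chosen uniformly at random, then for each $x$ the size $|Y|$ is binomial with parameters $n$ and $\frac12$. It exceeds $u_J$ with probability at most $e^{-2K^2/n}<1/(2m)$. So for any target law there is a choice for which the images without keys have mass less than $1/(2m)$. Lemma A.2 now gives $\tau_{1/m}\le n$. Q.E.D.

**Proof of the upper bound in Theorem 3.2:** Put $\Delta=\lceil D^c\rceil$ and $\rho=(\ln2)/c$. Then $m\sim\Delta^D$, $\Delta=(\log m)^{c+o(1)}$, and $\ln D/\log\Delta\to\rho$.

Fix $1<R<R_\omega(c)$. Then $R<\log(\omega+1)$ and $\Lambda_\omega(R)>\rho$. Hence we can choose $0<y_*<y^*<y_\omega(R)$ and $\eta>0$ such that, with $g(y)=R+\eta y-h(y)$,

$$f(y^*)>R+\eta,\qquad\int_{y_*}^{y^*}\frac{dy}{g(y)}>\rho.\tag{8}$$

Note that $g\ge R-1$. Let $A$ be a set of $n=\lceil M/R\rceil$ templates. Further templates will be added below, and the relay ignores them.

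The hub consists of the $\omega-1$ root pixels and one pixel $o$ of the first level. Give private templates to all bits of the pixels strictly below $o$. This takes $o(M)$ additional templates. From now on we disregard the subtree of $o$, so level $r$ has $N_r=(\Delta-1)\Delta^{r-1}$ pixels.

Let $r_*$ be the last level with $N_{r_*}\le n/\log^3n$. Then $r_*<D$, and $D-r_*$ is bounded in terms of $c$. Each pixel on levels $1,\dots,r_*-1$ will be a station, and the stations are numbered level by level.

*Allocation of templates.* Put $q_0=\lfloor y^*n\rfloor$. Given $q_{r-1}$, set

$$y_{r-1}=q_{r-1}/n,\qquad w_r=\lfloor ng(y_{r-1})/N_r\rfloor.$$

For $r<r_*$, let $k_r+1$ be the least positive integer $k$ with $\log\binom{q_{r-1}}k>w_r-2\log n$, and put $q_r=q_{r-1}-N_rk_r$.

We check by induction that this is well defined and that $y_r\ge y_*$. Suppose $y_0,\dots,y_{r-1}\ge y_*$. The integer $k=\lceil w_r/\log N_r\rceil$ is $o(n/N_r)$, so it is at most $q_{r-1}/N_r$. Therefore $\log\binom{q_{r-1}}k\ge k\log N_r\ge w_r$. It follows that $k_r$ exists, that $k_r\le w_r/\log N_r$, and that

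$$w_r-3\log n\le\log\binom{q_{r-1}}{k_r}\le w_r-2\log n.\tag{9}$$

In particular $k_r\ge w_r/\log n-3$, which is at least a constant multiple of $\log^2n$.

Also $y_{r-1}-y_r\le g(y_{r-1})/\log N_r=o(1)$, uniformly in $r$. By uniform continuity of $g$,

$$\int_{y_r}^{y_0}\frac{dy}{g(y)}\le(1+o(1))\sum_{j=1}^D\frac1{\log N_j}\le\rho+o(1).$$

By (8), this gives $y_r\ge y_*$ and completes the induction.

*The relay.* Take $u_0=q_0$. The words of a station at level $r$ are all $k_r$-subsets of $A$. Such a station has $u_{v-1}\le q_{r-1}$, so we may take

$$\alpha_v=\log\binom{q_{r-1}}{k_r},\qquad\gamma_v=\log\binom{n-q_{r-1}+k_r}{k_r}.$$

Since $h'(y)=\log((1-y)/y)$, a comparison of the two binomial coefficients and (9) give

$$\gamma_v\ge w_r-3\log n+k_rh'(y_{r-1}).$$

By the mean value theorem and the uniform continuity of $h'$ on $[y_*,y^*]$,

$$\Delta w_{r+1}\le\frac{ng(y_r)}{N_r}\le w_r+1+k_r\big(h'(y_{r-1})-\eta+o(1)\big).$$

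As $k_r/\log n\to\infty$, it follows that

$$\gamma_v\ge b+2\log n+\Delta w_{r+1}.$$

The payload of each station contains its own intensity. At level $r_*-1$ it also contains a string of $w_{r_*}$ bits for each of the $\Delta$ pixels below the station. The last inequality and (9) verify (6) at every station $v\ge1$.

At station $0$, the first inequality in (8) shows that $\gamma_0\ge n(1-y^*)\log\omega$ exceeds $ng(y^*)$ by a positive multiple of $n$. So it exceeds $N_1w_1+2\log n$, and (6) holds there too. Thus Lemma A.4 applies with $u_J=q_{r_*-1}$. Constrain the intensity of each station to agree with its payload.

*Reading the unused templates.* Write $N=N_{r_*}$ and $y=y_{r_*-1}$. Give the pixels of level $r_*$ disjoint pools in $A$, each of size $n'=\lfloor n/N\rfloor$. Constrain each of these pixels to hold exactly $p=\lfloor u_J/N\rfloor$ templates from its pool.

Choose any $p$-subset of each pool, and let $Y$ be their union. Then $|Y|\le u_J$, and Lemma A.4 forces each pixel to hold the chosen subset. The edge from such a pixel to its parent sees this subset and a string of $w_{r_*}$ bits. The logarithm of the number of such pairs is

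$$w_{r_*}+\log\binom{n'}p=\frac nN\big(g(y)+h(y)+o(1)\big)=\frac nN\big(R+\eta y+o(1)\big)\ge\frac MN.$$

The subtree of the pixel has at most $M/N$ bits. So we can fix a surjection from these pairs onto the images of the subtree.

*The last levels.* Fix a large integer $\kappa$ and put $Q=2^\kappa$. For each level $r$ with $r_*\le r<D$, add $\lceil M/(\kappa N_r)\rceil$ new pools of $N_r+n_Q$ templates. Equip each pool with the maps of Lemma A.3, one map for each pixel of the level. Constrain every pixel of the level to hold exactly one template from each of these pools.

Through its maps, the pixel then displays a string of at least $M/N_r$ bits, which we read as an image of its subtree. By Lemma A.3, all combinations of displays can be realized. Impose the following constraints.

- At level $r_*$, the display equals the value of the surjection above.
- At lower levels, the display is the restriction of the parent's display.
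- The intensity of each displaying pixel agrees with its display.
- The intensity of each leaf agrees with its parent's display.

Each of these involves one pixel or one edge.

Every image now has a key. It consists of the intensities on the hub, the arrangement from Lemma A.4, and the private templates of the zero bits, placed on $o$. The last levels use at most

$$\sum_{r=r_*}^{D-1}2(M/\kappa+N_r)=O(M/\kappa)+o(M)$$

templates, where the constant in $O(\cdot)$ does not depend on $\kappa$. Lemma A.2 gives $\tau_0\le M/R+O(M/\kappa)+o(M)$. Let $\kappa\to\infty$ and $R\uparrow R_\omega(c)$. Q.E.D.

**Proof of Theorem 4.1:** For the upper bound, take a dominating set $\{j_1,\dots,j_N\}$ with $N=\operatorname{dom}(G)$. Assign each pixel to some $j_t$ that is equal or adjacent to it. Apply Lemma A.3 with $Q=2^{b(\Delta+1)}$, and read each value of $\varphi_t$ as a list of intensities for the pixels assigned to $j_t$, in such a way that every list occurs.

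Constrain $j_t$ to hold exactly one template $a$, and constrain the pixels assigned to $j_t$ to agree with $\varphi_t(a)$. Every image is then forced by some placement. Make $A$ itself a static clique. Lemma A.2 gives $\tau^{\rm st}\le N+n_Q$.

For the lower bound, consider any field with $n\le\operatorname{dom}(G)-2$ templates. Let $x^*$ minimize the background weight $\prod_CV_C(x_C;\emptyset)$. Call an image even or odd according to the parity of the sum of all its bits. Choose an even image $x'$ that agrees with $x^*$ except possibly at one pixel $z$.

For any placement $i_A$, the pixel $z$ and the positions of the templates form a set of at most $\operatorname{dom}(G)-1$ pixels. So some pixel $j$ has none of them in its closed neighborhood. Flip one bit of $x'$ at $j$, obtaining an odd image $x''$.

The static factors do not change. The cliques containing $j$ hold no templates, and $x'$ agrees with $x^*$ on them. Hence $P(x'';i_A)/P(x';i_A)$ equals the ratio of background weights for the same flip at $x^*$, which is at least 1. Summing over $i_A$ gives

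$$P(x')\le P(\text{the image is odd}).$$

So a positive law in which each even image has more mass than all odd images together is not an image law. Q.E.D.
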